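\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}

\newcommand{\de}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\FF}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\Mc}{M_C^{(c)}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the dynamical mean-field equations\\ for the spherical perceptron with a replica-symmetric initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agoritsas, Biroli, Urbani and Zamponi argued that the Langevin dynamics of the spherical random perceptron reduces, at large $N$, to a self-consistent process for one weight and one gap. We give a short, self-contained proof of this reduction on finite time intervals, and show that the self-consistent equations have exactly one solution. The dynamics is overdamped and starts from the Gibbs measure. As in their work, this measure is assumed to be replica symmetric: its overlap converges to a constant. We take the potential bounded below with Lipschitz derivative. The friction is a positive instantaneous term plus a $C^1$ memory kernel, and the Gaussian noise is a white part plus a continuous part. The proof has two steps. Removing two constraints gives the form of the law of the gaps, and the identity $Y\cdot FX=F^{\mathsf T}Y\cdot X$ fixes all its parameters. The pattern matrix $F$ can then be replaced by an explicit bounded operator between Hilbert spaces, and the mean-field equations are the original equation of motion written for this operator.
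\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Much of what is known about relaxation in rough, high-dimensional landscapes comes from dynamical mean-field theory, which trades a large disordered system for one degree of freedom in a self-consistent bath~\cite{SZ,CK}. For spherical $p$-spin glasses the resulting equations have been proved~\cite{BDG}, also for initial conditions drawn from the Gibbs measure~\cite{DS}. The spherical perceptron is closer to particle systems, since it has a jamming transition~\cite{FP}. It is also harder, since its energy is not a Gaussian field.

The dynamical mean-field equations (DMFE) of the perceptron were obtained by Agoritsas, Biroli, Urbani and Zamponi~\cite{ABUZ} through two heuristic routes, a cavity argument and a supersymmetric path integral. Their main result, collected in their Sec.~III\,D, allows retarded friction and coloured noise. It also allows an initial condition drawn from a replica-symmetric Gibbs measure, and hence correlated with the disorder.

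Equations of this kind have since been proved for related dynamics, in three ways.
{\it (i)}~Celentano, Cheng and Montanari~\cite{CCM} discretise a gradient flow and reduce it to the state evolution of message passing, which rests on Gaussian conditioning~\cite{Bol,BM}. They solve the DMFE by a contraction on a space of correlation and response kernels, and then take the continuum limit of the discrete equations. See Ref.~\cite{Ger} for direct conditioning in discrete time, and Refs.~\cite{Fan,NI} for diffusions.
{\it (ii)}~Dandi, Gamarnik, Pernice and Zdeborov\'a~\cite{DGPZ} make the cavity method rigorous in discrete time, using bounds on derivatives of every order with respect to the matrix entries. An earlier leave-one-out analysis is Ref.~\cite{BHX}.
{\it (iii)}~Panahi~\cite{Pan} and Bosch~\cite{Bos} use Gaussian comparison. Bosch controls correlations and responses along an interpolation, for smooth losses, and reaches continuous time in the convex case.
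Several of these works give things that we do not, such as rates, non-Gaussian data or separable regularisers. To our knowledge none covers the Gibbs initial condition of Ref.~\cite{ABUZ}.

Here we prove the main result of Ref.~\cite{ABUZ}, under its hypothesis of replica symmetry and the regularity conditions of Sec.~\ref{sec:model}. The proof is short for three reasons. First, the model is isotropic, so only constraints need to be removed, and never weights. One first-order Taylor expansion does this. Second, we never compute the response coefficients at finite $N$ or show that they concentrate, because adjointness determines their effect. Third, the large-$N$ dynamics is a Lipschitz equation in a Hilbert space, so there is no fixed-point problem for covariances and no continuum limit of discrete mean-field equations. We use no state evolution theorem, Gaussian conditioning or interpolation, and no covariance has to be invertible.

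Several ingredients are borrowed. The linear response to one constraint is the usual cavity idea~\cite{MPV,ABUZ}. The Gaussian law of a static cavity field is due to M\'ezard~\cite{Me}, and we prove it by a second-moment argument of the kind used by Talagrand~\cite{Tal}. Finite sequences of matrix products and nonlinearities are a special case of Yang's tensor programs~\cite{Yang}. State evolution is characterised by inner-product identities in Ref.~\cite{CCPV}. Replacing a Gaussian matrix by an isometry plus the adjoint of another goes back to free probability~\cite{VDN}, and a limiting operator was used for linear networks in Ref.~\cite{CCFF}. Closest to our second step, Chaintron, Chizat and Maass~\cite{CCMa} describe the training of residual networks with isonormal maps on a Hilbert space, and recover the mean-field equations by Gaussian integration by parts. What we add is the closure of the cavity step by adjointness, the operator that encodes a Gibbs initial condition, and the passage from this operator to the kernels.

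We define the model in Sec.~\ref{sec:model}. The cavity step is in Sec.~\ref{sec:cavity} and the operator step in Sec.~\ref{sec:operator}. The theorem is stated in Sec.~\ref{sec:summary}, and its limits are discussed in Sec.~\ref{sec:conclusions}.

\section{The spherical perceptron and its Langevin dynamics}
\label{sec:model}

Let $F$ be an $M\times N$ matrix of independent centred Gaussian variables of variance $1/N$, with rows $F^\mu$ and transpose $F^*$, and let $M/N\to\alpha\in(0,\infty)$. In both $\RR^N$ and $\RR^M$ we write $(a,b)=a\cdot b/N$ and $\|a\|^2=(a,a)$, and we keep $|a|$ for the Euclidean norm. Scalar functions act on vectors coordinate by coordinate. The weights $X=(x_i)$ lie on the sphere $\|X\|=1$, and their energy is
\[
\mathcal H(X)=\sum_{\mu=1}^M V(r_\mu),\qquad r=FX .
\]
In the notation of Ref.~\cite{ABUZ}, $V(r)=v(r-w)$, and our $\beta$ and $q$ are their $\beta_g$ and $q_g$. We call the $r_\mu$ gaps. The dynamics is
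\begin{equation}
\int_0^t\de s\,\Gamma_R(t,s)\dot X(s)=-\hat\nu(t)X(t)-F^*V'(FX(t))+\eta(t),
\label{eq:lang}
\end{equation}
where the multiplier $\hat\nu$ keeps $X$ on the sphere. The initial point is drawn from the Gibbs measure $\propto e^{-\beta\mathcal H}$, with $0\le\beta<\infty$. Brackets denote averages over the initial point and the noise, and an overline denotes the average over $F$. Time runs over an arbitrary fixed interval $[0,t_*]$. We make three assumptions.
\begin{itemize}
\item[(A1)] $V$ is bounded below, say $V\ge0$, and $V'$ is $L$-Lipschitz. We fix a Borel version of $V''$ with $|V''|\le L$.
\item[(A2)] $\Gamma_R(t,s)=\gamma_R\delta(t-s)+\theta(t-s)\Gamma_R^*(t,s)$, with $\gamma_R>0$ and $\Gamma_R^*$ of class $C^1$. We choose the unit of time so that $\gamma_R=1$. The noises $\eta_i$ are independent of $(F,X(0))$ and are independent copies of $\sqrt{2T}\,\dot W+\eta^*$, whose covariance we call $\Gamma_C$. Here $T\ge0$, and $(W,\eta^*)$ is a continuous centred Gaussian process in whose filtration $W$ is a standard Brownian motion. For example, $\eta^*$ may be independent of $W$.
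\item[(A3)] The overlap $(X,X')$ of two independent Gibbs samples with the same $F$ converges in probability to a constant $q$.
\end{itemize}
Assumption (A1) includes the harmonic potential $v(h)=h^2\theta(-h)/2$ and requires no convexity. Assumption (A2) is the splitting into singular and regular parts used in Ref.~\cite{ABUZ}. It includes thermal baths, active noise, a constant random drive and gradient flow. The condition $\gamma_R>0$ is needed in the absence of inertia, since otherwise Eq.~\eqref{eq:lang} at $t=0$ would force the independent noise to balance the initial force. Assumption (A3) is the replica symmetry assumed in Ref.~\cite{ABUZ}. It holds with $q=0$ when $\beta=0$. In general $q=\lim\|\av{X}\|^2\in[0,1]$.

To give Eq.~\eqref{eq:lang} a precise meaning, integrate by parts. Its left side becomes $\dot X+\Lambda X$, where
\[
(\Lambda X)(t)=\Gamma_R^*(t,t)X(t)-\Gamma_R^*(t,0)X(0)-\int_0^t\de s\,\partial_s\Gamma_R^*(t,s)X(s).
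\]
Define
\begin{equation}
f_t(X)=-(\Lambda X)(t)-F^*V'(FX(t))+\eta^*(t),\qquad \nu_t(X)=T+(X(t),f_t(X)).
\label{eq:force}
\end{equation}
The constrained dynamics is then the It\^o equation
\begin{equation}
\de X=[f_t(X)-\nu_t(X)X]\,\de t+\sqrt{2T}\,\de W+\de e,\qquad
\de e=X\Big[\frac TN\,\de t-\sqrt{2T}\,(X,\de W)\Big].
\label{eq:ito}
\end{equation}
Its coefficients are locally Lipschitz. By It\^o's formula $1-\|X\|^2$ solves a homogeneous linear equation, so the solution is global and stays exactly on the sphere. The part $e$ of the constraint force is negligible: Doob's inequality gives $\E\sup_t\|e(t)\|^2=O(1/N)$.

Throughout, $K$ denotes constants independent of $N$. An empirical law is said to \emph{converge} if the averages of all continuous functions of at most quadratic growth converge in probability. This is convergence in the quadratic Wasserstein distance. The only fact that we need from random matrix theory is that $\|F\|_\op$ has bounded moments and is below a constant with probability tending to one.

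\section{Derivation of the law of the gaps through a two-constraint cavity}
\label{sec:cavity}

To separate thermal fluctuations from those of the disorder we use $n\ge1$ replicas. These are copies $(X^a(0),W^a,\eta^{*a})$, $a=1,\dots,n$, which are independent given $F$. In this section we study finitely many multiplications by $F$ and $F^*$.

A \emph{chain} is a list of vectors $X_0,\dots,X_k\in\RR^N$, with gaps $r_j=FX_j$, built as follows. The vector $X_0$ is the Gibbs mean $m=\av{X(0)}$. For $1\le a\le n$, $X_a=X^a(0)$. The vectors $X_{n+1},\dots,X_p$ are values of the $W^a$ and $\eta^{*a}$ at fixed times. For $j>p$,
\begin{equation}
y_j=\phi_j(r_1,\dots,r_{j-1}),\qquad X_j=F^*y_j ,
\label{eq:chain}
\end{equation}
where $\phi_j$ is $C^2$ and is bounded together with its first two derivatives. We find the limit of a chain in three steps.
\begin{enumerate}
\item Remove two constraints and expand to first order in their effect on the chain (Sec.~\ref{sec:response}).
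\item Compute their effect on the initial condition (Sec.~\ref{sec:static}).
\item Fix the unknown parameters by the identity $(X_j,X_l)=(y_j,r_l)$ (Sec.~\ref{sec:closure}).
\end{enumerate}

Let $F^c$ be $F$ without the rows $F^1,F^2$, and let $\av{\cdot}_c$ be its Gibbs measure, with mean $X_0^c=m^c$. Let $X_j^c$ and $r_j^c=F^cX_j^c$ be the chain run with $F^c$ from the same $X_1,\dots,X_p$. The cavity fields are
\[
g_{j\mu}=F^\mu\cdot X_j^c,\qquad 0\le j\le k,\quad \mu=1,2 .
\]
Call $\PP$ the true law, and $\QQ$ the law under which the $X^a(0)$ are drawn from $\av{\cdot}_c$ instead. Then
\begin{equation}
D=\frac{\de\PP}{\de\QQ}=\prod_{a=1}^n\frac{\ell(X_a)}{\av{\ell}_c},\qquad
\ell(X)=e^{-\beta V(F^1\cdot X)-\beta V(F^2\cdot X)}\le1 .
\label{eq:D}
\end{equation}
Under $\QQ$ the two rows are independent of the \emph{cavity data} $(F^c,X_1,\dots,X_p)$. In this section $o(1)$ and $O(1)$ are meant in $\QQ$-probability.

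\subsection{Linear response to two constraints}
\label{sec:response}

\begin{lemma}\label{lem:response}
There are functions $c_{ji}=O(1)$ of the cavity data such that, for $j>p$ and $\mu=1,2$,
\[
r_{j\mu}=g_{j\mu}+y_{j\mu}+\sum_{p<i<j}c_{ji}\,y_{i\mu}+o(1).
\]
Moreover, for $j\ge1$, $|X_j-X_j^c|$ is bounded by a fixed polynomial in $\|F\|_\op$.
\end{lemma}

\begin{proof}
We have exactly
\[
X_j=F^{c*}\phi_j(F^cX_1,\dots,F^cX_{j-1})+y_{j1}F^1+y_{j2}F^2 .
\]
Since $\phi_j$ is bounded and Lipschitz, the last claim follows by induction. Define matrices
\[
A_{jj}=1,\qquad A_{ji}=\sum_{i\le l<j}F^{c*}\,\mathrm{diag}\big(\partial_l\phi_j(r^c_1,\dots,r^c_{j-1})\big)F^cA_{li}\qquad(p<i<j).
\]
They depend only on the cavity data and have operator norm $O(1)$. We show by induction that, in Euclidean norm,
\begin{equation}
X_j=X_j^c+\sum_{\mu=1,2}\ \sum_{p<i\le j}y_{i\mu}A_{ji}F^\mu+o(1).
\label{eq:expand}
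\end{equation}
For $1\le l<j$ the induction hypothesis gives $F^cX_l=r_l^c+\Delta_l+o(1)$, where $\Delta_l$ is a combination of the vectors $F^cA_{li}F^\mu$ with bounded coefficients. The $o(1)$ can be dropped inside the Lipschitz function $\phi_j$. Given the cavity data, each coordinate of $F^cA_{li}F^\mu$ is a centred Gaussian of variance $O(1/N)$. Hence $\sum_\nu\Delta_{l\nu}^4=O(1/N)$. Up to a constant, these sums bound the squared norm of the remainder in the first-order expansion of $\phi_j$. This proves Eq.~\eqref{eq:expand}.

Now take the scalar product with $F^\mu$. A variance computation gives $F^\mu\cdot A_{ji}F^{\mu'}=\delta_{\mu\mu'}\,\mathrm{tr}A_{ji}/N+o(1)$, so we may take $c_{ji}=\mathrm{tr}A_{ji}/N$.
\end{proof}

\subsection{The initial condition: static cavity fields}
\label{sec:static}

Let $z$ be a standard Gaussian. For $\omega\in\RR$, let $\mathcal P_\omega$ be the law of $r=\omega+\sqrt{1-q}\,z$ reweighted by $e^{-\beta V(r)}/Z(\omega)$, where $Z(\omega)$ is the normalisation. Let $u(\omega)$ be the mean of $V'(r)$ under $\mathcal P_\omega$. Then $Z'/Z=-\beta u$, and Gaussian integration by parts shows that $\mathcal P_\omega$ has mean $\omega-\beta(1-q)u(\omega)$. Jensen's inequality gives $Z(\omega)\ge e^{-K(1+\omega^2)}$. Hence $\mathcal P_\omega(|r-\omega|>s)\le2e^{K(1+\omega^2)-s^2/2}$, and every moment of $\mathcal P_\omega$ grows at most polynomially in $\omega$.

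Let $G^{\rm in}$ be the following block-diagonal matrix with indices $0,\dots,p$. In the block $0,\dots,n$ all entries equal $q$, except that $G^{\rm in}_{aa}=1$ for $1\le a\le n$. The block $n+1,\dots,p$ is the covariance of the chosen noise variables. Put
\begin{equation}
\varrho(g_0,\dots,g_n)=\prod_{a=1}^n\frac{e^{-\beta V(g_a)}}{Z(g_0)} .
\label{eq:rho}
\end{equation}
For a centred Gaussian vector of covariance $G^{\rm in}$, the weight $\varrho$ has mean one given $g_0$. It preserves the law of $g_0$, and makes $g_1,\dots,g_n$ conditionally independent with law $\mathcal P_{g_0}$.

\begin{lemma}\label{lem:static}
The Gram matrix of $(m^c,X_1,\dots,X_p)$ is $G^{\rm in}+o(1)$. Moreover
\[
D=\varrho(g_{\cdot1})\varrho(g_{\cdot2})+o(1),\qquad
r_{0\mu}=g_{0\mu}-\beta(1-q)u(g_{0\mu})+o(1),\qquad \|m-m^c\|=o(1).
\]
\end{lemma}

\begin{proof}
We have $D\ge\prod_a\ell(X_a)$, and each $F^\mu\cdot X_a$ is a standard Gaussian under $\QQ$. So $1/D=O(1)$. For any event $A$, $\QQ(A)\le\QQ(D<\varepsilon)+\PP(A)/\varepsilon$. Used with two replicas, this transfers (A3) to the cavity system: $\av{|(X,X')-q|}_c\to0$ in mean. Averaging over $X'$ and then over $X$ gives $(X,m^c)\to q$ and $\|m^c\|^2\to q$. The entries that involve the noise converge by independence and the law of large numbers.

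Let $\psi$ be continuous on $\RR^2$ with at most linear growth, and set
\[
U(X)=\psi(F^1\cdot X,F^2\cdot X)-\E_{z_1,z_2}\,\psi\big(g_{01}+\sqrt{1-q}\,z_1,\;g_{02}+\sqrt{1-q}\,z_2\big).
\]
The average of $U(X)U(X')$ over $F^1,F^2$ is a bounded continuous function of the Gram matrix of $(m^c,X,X')$. It vanishes at the limiting value of that matrix. Hence $\E\av{U}_c^2\to0$. The choice $\psi(s_1,s_2)=e^{-\beta V(s_1)-\beta V(s_2)}$ gives $\av{\ell}_c=Z(g_{01})Z(g_{02})+o(1)$, and so the formula for $D$. Multiplying this $\psi$ by $s_\mu$ gives the formula for $r_{0\mu}=\av{\ell\,F^\mu\cdot X}_c/\av{\ell}_c$. Finally,
\[
\av{\ell}_c^2\,\|m-m^c\|^2=\av{\ell(X)\ell(X')\,(X-m^c,X'-m^c)}_c=o(1).\qedhere
\]
\end{proof}

\subsection{Closure by adjointness}
\label{sec:closure}

The two lemmas suggest the following description of one gap. Take a covariance matrix $G$ with indices $0,\dots,k$ that extends $G^{\rm in}$, and real numbers $c_{ji}$. Draw $(g_0,\dots,g_k)$ from the law $\mathcal N(0,G)$ weighted by $\varrho$, and set
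\begin{equation}
\begin{split}
&r_0=g_0-\beta(1-q)u(g_0),\qquad r_j=g_j\quad(1\le j\le p),\\
&y_j=\phi_j(r_1,\dots,r_{j-1}),\qquad r_j=g_j+y_j+\sum_{p<i<j}c_{ji}y_i\quad(j>p).
\end{split}
\label{eq:scalar}
\end{equation}
Call $\LL_{G,c}$ the law of $(r_0,\dots,r_k)$. We say that $(G,c)$ is \emph{consistent} if
\begin{equation}
G_{jl}=\alpha\,\E[y_jr_l]\qquad\text{for all } j>p \text{ and } 0\le l\le k .
\label{eq:consistent}
\end{equation}

\begin{lemma}\label{lem:unique}
All consistent pairs have the same $G$ and the same $\LL_{G,c}$.
\end{lemma}

\begin{proof}
Let $j>p$. Suppose that the entries of $G$ with indices below $j$ are determined, and that $r_0,\dots,r_{j-1}$ are determined almost surely as functions of $g_0,\dots,g_{j-1}$. Then $y_j$ is determined, and by Eq.~\eqref{eq:consistent} so is $G_{jl}$ for $l<j$. This fixes the Gaussian regression $\hat g$ of $g_j$ on $g_0,\dots,g_{j-1}$. The residual $g_j-\hat g$ is centred and independent of these variables, also after weighting by $\varrho$. With $O=\sum_{p<i<j}c_{ji}y_i$, Eq.~\eqref{eq:consistent} therefore gives
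\[
G_{ij}=\alpha\,\E[y_i(\hat g+y_j+O)],\qquad p<i\le j .
\]
For $i<j$ this fixes $\E[y_iO]$. Since $O$ lies in the span of these $y_i$, it is determined almost surely. The case $i=j$ then fixes $G_{jj}$.
\end{proof}

\begin{proposition}\label{prop:chain}
A consistent pair $(G,c)$ exists. Under $\PP$, the Gram matrix of the chain converges to $G$ in probability, and the empirical law of $(r_{1\mu},\dots,r_{k\mu})_{\mu\le M}$ converges to the corresponding marginal of $\LL_{G,c}$.
\end{proposition}

\begin{proof}
Let $G_N$ be the Gram matrix and $\LL_N$ the empirical law of the rows $r_{\cdot\mu}=(r_{0\mu},\dots,r_{k\mu})$, at first with the weak topology. Since $\|X_j-X_j^c\|=o(1)$ for all $j$, both differ by $o(1)$ from their cavity versions, which are independent of $F^1,F^2$ under $\QQ$. By tightness, every subsequence has a further subsequence along which $(G_N,\LL_N,c,g_{\cdot1},g_{\cdot2})$ converges in $\QQ$-law. In the limit, given the possibly random triple $(G,\LL,c)$, the two cavity fields are independent with law $\mathcal N(0,G)$.

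By Lemmas~\ref{lem:response} and~\ref{lem:static}, the rows $r_{\cdot1},r_{\cdot2}$ converge jointly with these variables to the values given by Eq.~\eqref{eq:scalar}, and $D$ converges to $\varrho(g_{\cdot1})\varrho(g_{\cdot2})$. This limit has mean one, so $D$ is uniformly integrable. The limit law under $\PP$ is therefore the limit law under $\QQ$ times this weight (this is Le Cam's third lemma). Thus, under $\PP$ and given $(G,\LL,c)$, the two limiting rows are independent with law $\LL_{G,c}$.

Under $\PP$ the $M$ rows are also exchangeable. So, given $\LL$ alone, the two limiting rows are independent with law $\LL$. For bounded continuous $\psi$, put $\Psi=\int\psi\,\de\LL$ and $\Psi'=\int\psi\,\de\LL_{G,c}$. Then
\[
\E[\Psi'\,|\,\LL]=\Psi,\qquad \E\Psi'^2=\E[\psi(r_{\cdot1})\psi(r_{\cdot2})]=\E\Psi^2 .
\]
Hence $\Psi=\Psi'$, and $\LL=\LL_{G,c}$ almost surely. The identity $(X_j,X_l)=(y_j,r_l)$ passes to the limit, because $\phi_j$ is bounded and $\|r_l\|$ is bounded in probability. So $(G,c)$ is almost surely consistent. By Lemma~\ref{lem:unique}, $(G,\LL)$ is deterministic and does not depend on the subsequence.

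To allow test functions of quadratic growth it suffices to bound the empirical fourth moments. Let $\Omega_N$ be the event that $\|F\|_\op$ and $\|X_1\|,\dots,\|X_p\|$ are below a large constant, so that $\PP(\Omega_N)\to1$. Fix $j\ge1$ and write $g=g_{j1}$. On $\Omega_N$, Lemma~\ref{lem:response} gives $|r_{j1}|\le|g|+K$, and also $\|X_j^c\|\le K$. According to whether or not $D\le e^{\varepsilon g^2}$,
\[
g^4D\le g^4e^{\varepsilon g^2}+\varepsilon^{-2}D\,(\log_+D)^2 .
\]
For small $\varepsilon$, the first term has bounded $\QQ$-mean on $\{\|X_j^c\|\le K\}$. For the second, Jensen's inequality gives $\log D\le n\beta\av{V(F^1\cdot X)+V(F^2\cdot X)}_c$. This bound depends only on $F$, whose law is the same under $\PP$ and $\QQ$, and it has a bounded second moment. Therefore $\E_\PP[r_{j1}^4;\Omega_N]\le K$, and exchangeability finishes the proof.
\end{proof}

\section{Derivation of the mean-field equations through a limiting operator}
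\label{sec:operator}

We now exhibit an operator whose chains are consistent, and deduce that it governs the large-$N$ dynamics (Sec.~\ref{sec:limit}). We then show that its equation of motion is equivalent to the DMFE (Sec.~\ref{sec:effective}).

\subsection{The limiting operator and its dynamics}
\label{sec:limit}

\subsubsection{A weighted Gaussian space, and the equation for the overlap}

Let $\XX$ be a separable Hilbert space that contains vectors $m$, $X^a(0)=m+\xi^a$, $W^a(t)$ and $\eta^{*a}(t)$ with the limiting inner products. That is, $m,\xi^1,\dots,\xi^n$ and the $n$ noise families are mutually orthogonal, $\|m\|^2=q$, $\|\xi^a\|^2=1-q$, and the inner products within a noise family are the covariances in (A2).

Let $g$ be the centred Gaussian process on $\XX$ with covariance $(X,X')$. We weight its law by $\varrho\big(g(m),g(X^1(0)),\dots,g(X^n(0))\big)$, and for functions of $g$ we let $\E$ denote the weighted expectation. Let $\YY$ be the separable Hilbert space of square-integrable functions of $g$, with $(y,y')=\alpha\E[yy']$. The weight affects finitely many directions and leaves all moments finite, so $g:\XX\to\YY$ is a bounded linear map. We write
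\[
u=u(g(m)),\qquad y^a_0=V'(g(X^a(0))).
\]

Call $y\in\YY$ \emph{regular} if, under each shift $g\mapsto g+\theta\,(X,\cdot)$, it is Lipschitz in $\theta$ with constant at most $K\|X\|$. Let $\partial_Xy$ be the derivative in $\theta$, and define $\DD y\in\XX$ by $(\DD y,X)=\alpha\E\,\partial_Xy$. Gaussian integration by parts in the direction $X$, applied to $y\varrho$, gives
\begin{equation}
(y,g(X))=(\DD y,X)-\beta\sum_{a=1}^n\Big[(y,y_0^a)\,(X^a(0),X)-(y,u)\,(m,X)\Big].
\label{eq:ibp}
\end{equation}

\begin{lemma}\label{lem:q}
With $\omega\sim\mathcal N(0,q)$, the overlap satisfies
\begin{equation}
q=\alpha\beta^2(1-q)^2\,\E\,u(\omega)^2 .
\label{eq:RS}
\end{equation}
In particular $q<1$.
\end{lemma}

\begin{proof}
On the sphere, the tangent field $X\mapsto X'-(X,X')X$ has divergence $-(N-1)(X,X')$. Integration by parts against the Gibbs measure gives
\[
\beta\,\overline{\av{\big(V'(FX),\,FX'-(X,X')FX\big)}}=-\tfrac{N-1}{N}\,\overline{\av{(X,X')}} .
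\]
The integrand on the left is at most $K(1+\|F\|_\op^2)$ in absolute value. Proposition~\ref{prop:chain} with $n=p=k=2$ thus yields $\beta\,(y_0^1,g(S))=-q$, where $S=X^2(0)-qX^1(0)$. We have $(X^1(0),S)=0$, $(X^2(0),S)=1-q^2$ and $(m,S)=q(1-q)$. Also $(y_0^1,y_0^2)=(y_0^1,u)=\|u\|^2$. So Eq.~\eqref{eq:ibp} gives $(y_0^1,g(S))=-\beta(1-q)^2\|u\|^2$.
\end{proof}

\subsubsection{Definition of the operator}

A \emph{realisation} is a space $\XX$ as above, together with a linear isometry $\iota:\YY\to\XX$ such that
\begin{equation}
\iota\YY\perp\xi^a,\ W^a(t),\ \eta^{*a}(t)\quad\text{for all }a,t,\qquad m=-\beta(1-q)\,\iota u .
\label{eq:iota}
\end{equation}
Equation~\eqref{eq:RS} says exactly that the two sides of the last condition have the same norm. Define bounded operators from $\XX$ to $\YY$ by
\begin{equation}
\FF=g+\OO,\qquad \OO X=\iota^*X+\beta\sum_a(\xi^a,X)\,u .
\label{eq:F}
\end{equation}
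Here $g$ is the cavity field and $\OO$ is the Onsager reaction. From Eq.~\eqref{eq:iota},
\begin{equation}
\OO\iota y=y,\qquad \OO m=-\beta(1-q)u,\qquad \OO X^a(0)=\OO W^a(t)=\OO\eta^{*a}(t)=0 .
\label{eq:O}
\end{equation}
From Eq.~\eqref{eq:ibp}, for regular $y$,
\begin{equation}
\FF^*y=\iota y+\DD y-\beta\sum_a(y,y_0^a-u)\,X^a(0).
\label{eq:adjoint}
\end{equation}
These three terms will become the effective noise, the retarded response and the memory of the initial condition.

Run a chain with $\FF$ in place of $F$. Let $G$ be its Gram matrix and $g_j=g(X_j)$. We claim that Eq.~\eqref{eq:scalar} holds for some $c$. For $j\le p$ this is Eq.~\eqref{eq:O}. For $j>p$, by induction, $y_j$ is a Lipschitz function of $g_1,\dots,g_{j-1}$. So $\DD y_j$ lies in the span of $X_1,\dots,X_{j-1}$, and by Eq.~\eqref{eq:adjoint} so does $X_j-\iota y_j$. Applying $\OO$ shows that $\OO X_j-y_j$ is a combination of the earlier $y_i$, which proves the claim.

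Equation~\eqref{eq:consistent} holds because $\FF^*$ is the adjoint of $\FF$. By Lemma~\ref{lem:unique}, \emph{in every realisation, the chain run with $\FF$ is the limit in Proposition~\ref{prop:chain}}.

\subsubsection{Continuous time}

Let $\pi$ be the nearest-point projection onto the unit ball, applied to a path at each time. Put $b_t(X)=f_t(\pi X)-\nu_t(\pi X)\,\pi X(t)$, and consider
\begin{equation}
X(t)=X(0)+\sqrt{2T}\,W(t)+\int_0^t\de s\,b_s(X).
\label{eq:ode}
\end{equation}
This equation makes sense both in $\RR^N$ and, with $\FF$ in place of $F$, in $\XX$. In both cases
\[
\|b_t(X)\|\le K,\qquad \|b_t(X)-b_t(X')\|\le K\sup_{s\le t}\|X(s)-X'(s)\| ,
\]
where $K$ depends only on the parameters of the model and on bounds for the operator norm and for $\sup_t\|\eta^*(t)\|$. By Picard iteration, Eq.~\eqref{eq:ode} has a unique continuous solution $X^a$ in $\XX$ for each replica. The finite-$N$ dynamics, which we now write $X_N^a$, solves it up to the error $e$.

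\begin{proposition}\label{prop:dynamics}
Fix a realisation and finitely many times. The inner products among the $X_N^a(t)$ and the noise vectors converge in probability to those in $\XX$. The joint empirical law of the gaps $FX_N^a(t)$ converges to the weighted law of the $\FF X^a(t)$. The joint empirical law of the coordinates of the $X_N^a(t)$ converges to the centred Gaussian law with covariance $(X^a(t),X^b(s))$. In particular $\|X^a(t)\|=1$, so $\pi$ plays no role.
\end{proposition}

\begin{proof}
Write $X_N\rightsquigarrow X$ if for every $\varepsilon>0$ there is a fixed linear combination of the vectors $X_1,\dots,X_k$ of some chain, with values $S_N\in\RR^N$ and $S\in\XX$, such that
\[
\|X-S\|\le\varepsilon,\qquad \limsup_N\PP(\|X_N-S_N\|>\varepsilon)\le\varepsilon .
\]
Finitely many chains can be merged into one, and the operator norms are bounded. So Proposition~\ref{prop:chain} gives the convergence of inner products and of the empirical laws of gaps for any finite family of such pairs.

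The relation $\rightsquigarrow$ is therefore preserved by linear combinations whose coefficients are continuous functions of inner products. It is also preserved by $X\mapsto F^*V'(FX)$. Indeed, choose a smooth compactly supported $\phi$ with $\|(V'-\phi)(\FF S)\|<\varepsilon$. The same bound holds for $(V'-\phi)(FS_N)$ with probability tending to one, and $F^*\phi(FS_N)$ extends the chain.

Let $X_\tau$ be the piecewise constant Euler approximation of Eq.~\eqref{eq:ode},
\[
X_\tau(l\tau)=X(0)+\sqrt{2T}\,W(l\tau)+\tau\sum_{i<l}b_{i\tau}(X_\tau).
\]
It uses finitely many of these two operations, so $X_{N,\tau}(t)\rightsquigarrow X_\tau(t)$. In either space, Gr\"onwall's inequality gives
\[
\sup_t\|X(t)-X_\tau(t)\|\le K\big[\tau+\mathrm{osc}(\tau)+\sup_t\|e(t)\|\big].
\]
Here $\mathrm{osc}$ is the sum of the moduli of continuity of $W$, $\eta^*$ and $\partial_s\Gamma_R^*$, and $e=0$ in $\XX$. In $\RR^N$, the squared supremum and the squared modulus of a noise are at most the averages of the same quantities over its coordinates. The supremum of a continuous Gaussian process is square integrable. Hence $K$ is bounded in probability, and $\mathrm{osc}(\tau)\to0$ in mean square uniformly in $N$. Letting $\tau\to0$ gives $X_N^a(t)\rightsquigarrow X^a(t)$.

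Finally, the joint law of the vectors $X_N^a(t)$ is invariant under rotations of $\RR^N$. Let $G_N$ be their Gram matrix. The matrix with these columns then has the law of $\Xi\,(\Xi^*\Xi/N)^{-1/2}G_N^{1/2}$, where $\Xi$ is an independent standard Gaussian matrix of the same shape. The law of large numbers gives the claim about coordinates.
\end{proof}

\subsection{The effective stochastic process}
\label{sec:effective}

\subsubsection{The equations and their Volterra form}

We now write the DMFE of Ref.~\cite{ABUZ}. Let $\zeta_d$ and $\zeta_c$ be centred Gaussian processes with covariances $M_d$ and $\Mc$, and let $\eta$ be one copy of the bath noise, all three independent. The total thermal noise $\zeta=\eta+\zeta_c$ has covariance $\Gamma_C+\Mc$. A causal kernel acts by $(M_Rx)(t)=\int_0^t\de s\,M_R(t,s)x(s)$. The effective weight and gap solve, in integrated form,
\begin{align}
\dot x+\Lambda x&=-\tilde\nu x+M_Rx+\beta\Mc(t,0)\,x(0)+\zeta_d+\zeta, \label{eq:x}\\
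\dot r+\Lambda r&=-\tilde\nu r+M_Rr+\beta\Mc(t,0)\,r(0)+\zeta_d+\zeta-V'(r). \label{eq:r}
\end{align}
Given the noises, the initial conditions are
\begin{equation}
x(0)\sim\mathcal N(\omega,1-q),\qquad r(0)\sim\mathcal P_\omega,\qquad\text{where }\ \omega=\beta(1-q)\zeta_d(0).
\label{eq:initial}
\end{equation}
For these processes, brackets average at fixed $\zeta_d$ and the overline averages over $\zeta_d$. With $y=V'(r)$ and $\kappa=V''(r)$, the self-consistency conditions are
\begin{gather}
M_d(t,s)=\alpha\,\overline{\av{y(t)}\av{y(s)}},\qquad \Mc(t,s)=\alpha\,\overline{\av{y(t)y(s)}}-M_d(t,s),\label{eq:cov}\\
\tilde\nu(t)=\hat\nu(t)+\alpha\,\overline{\av{\kappa(t)}},\qquad M_R(t,s)=-\alpha\,\overline{\Big\langle\kappa(t)\frac{\delta r(t)}{\delta P(s)}\Big\rangle},\label{eq:resp}\\
\overline{\av{x(t)^2}}=1,\qquad \overline{\omega^2}=q .\label{eq:norm}
\end{gather}
The derivative $\delta r/\delta P$ is defined by replacing $V'(r)$ with $V'(r+P)$ in Eq.~\eqref{eq:r} and linearising at $P=0$.\footnote{The minus sign in $M_R$ is present where this kernel is first defined in Sec.~III\,B of Ref.~\cite{ABUZ}. It is missing from the summary in Sec.~III\,D.} A \emph{solution} of the DMFE consists of bounded measurable $\hat\nu,\tilde\nu,M_R$ and continuous covariances $M_d,\Mc$ that satisfy these conditions. We identify kernels that agree almost everywhere, and take jointly measurable versions of all processes.

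Let $R_0$ and $R$ be the Green functions of $\partial_t+\Lambda+\hat\nu$ and $\partial_t+\Lambda+\tilde\nu-M_R$, with zero initial condition. Both are bounded causal kernels. If $x$ solves Eq.~\eqref{eq:x} from $x(0)=r(0)$, then Eq.~\eqref{eq:r} reads $r=x-RV'(r)$. Hence $\delta r/\delta P=-(1+R\kappa)^{-1}R\kappa$, where $\kappa$ acts by multiplication. For any bounded causal kernel $R$ and any process $\kappa$ with $|\kappa|\le L$, set
\[
\Sigma(R,\kappa)=\alpha\,\E\big[\kappa(1+R\kappa)^{-1}\big],\qquad \Phi(R,\kappa)=\big(1+R_0\Sigma(R,\kappa)\big)^{-1}R_0 .
\]
By the Neumann series, $\Sigma$ is multiplication by $\alpha\E\kappa(t)$ minus a bounded causal kernel. Equation~\eqref{eq:resp} is equivalent to
\begin{equation}
\tilde\nu-\hat\nu-M_R=\Sigma(R,\kappa),
\label{eq:sigma}
\end{equation}
and it implies $R=\Phi(R,\kappa)$. Conversely, if $R=\Phi(R,\kappa)$ and we define $\tilde\nu,M_R$ by Eq.~\eqref{eq:sigma}, then $R$ is their Green function.

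We need two facts about these maps. Let $|R|_\lambda^2=\iint\de t\,\de s\,e^{-2\lambda(t-s)}R(t,s)^2$. This is the Hilbert--Schmidt norm on $L^2([0,t_*],e^{-2\lambda t}\de t)$, so it dominates the operator norm. For a bounded causal kernel it tends to zero as $\lambda\to\infty$.

\begin{lemma}\label{lem:contraction}
Let $\delta$ be small enough, depending on $\alpha$ and $L$, and choose $\lambda$ with $|R_0|_\lambda\le\delta/2$. For each fixed $\kappa$, the map $\Phi(\cdot,\kappa)$ is a contraction on the bounded causal kernels with $|R|_\lambda\le\delta$. Its values are bounded pointwise by a constant $K_1$ that does not depend on $R$ or $\kappa$.
\end{lemma}

\begin{proof}
Neumann series give $\|\Sigma\|_\op\le2\alpha L$ and $|\Phi|_\lambda\le\delta$. For two kernels $R,R'$, the resolvent identity gives $\|\Sigma-\Sigma'\|_\op\le4\alpha L^2|R-R'|_\lambda$ and $\Phi-\Phi'=\Phi(\Sigma'-\Sigma)\Phi'$. So the Lipschitz constant is at most $4\alpha L^2\delta^2$. Finally, $\Phi=R_0-R_0[\Sigma(1+R_0\Sigma)^{-1}]R_0$. The operator in square brackets has norm at most $4\alpha L$ and the kernel $R_0$ is bounded, so Cauchy--Schwarz gives the pointwise bound.
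\end{proof}

\begin{lemma}\label{lem:gradient}
Let $X(t)$ be a continuous curve in $\XX$ and $R$ a bounded causal kernel. Let $r_R$ be the pathwise solution of $r_R=g(X)-RV'(r_R)$, and put $y_R=V'(r_R)$ and $\kappa_R=V''(r_R)$. Then $y_R(t)$ is regular, and $\DD y_R=\Sigma(R,\kappa_R)X$.
\end{lemma}

\begin{proof}
The shift in a direction $S$ adds $\theta(S,X(t))$ to $g(X(t))$. By Gr\"onwall's inequality, $r_R(t)$ is Lipschitz in $\theta$ with constant $K\|S\|$. The chain rule $\partial_Sy_R=\kappa_R\,\partial_Sr_R$ holds almost everywhere for any version of $V''$, because the derivative of a Lipschitz function of $\theta$ vanishes almost everywhere on the preimage of a null set. Differentiating the equation for $r_R$ gives $\partial_Sy_R=\kappa_R(1+R\kappa_R)^{-1}(S,X(\cdot))$. Now take the expectation.
\end{proof}

\subsubsection{From the operator to a solution}

\begin{proposition}\label{prop:existence}
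The DMFE have a solution.
\end{proposition}

\begin{proof}
Take $n=1$ and $\XX=\XX_0\oplus\XX_d\oplus\XX_c$. Here $\XX_0$ is spanned by $\xi^1$ and the noise, the other two spaces are infinite dimensional, and $m\in\XX_d$. On $\YY$, let $\av{\cdot}$ be the conditional expectation given the restriction of $g$ to $\XX_d$. It is an orthogonal projection, and $\av{y_0^1}=u$. Choose an isometry $\iota$ that maps its range into $\XX_d$, maps its kernel into $\XX_c$, and sends $-\beta(1-q)u$ to $m$. Lemma~\ref{lem:q} makes this possible, and we obtain a realisation.

Let $X$ solve Eq.~\eqref{eq:ode}. Put $\hat\nu(t)=\nu_t(X)$, $r=\FF X$, $y=V'(r)$ and $\kappa=V''(r)$. By Proposition~\ref{prop:dynamics}, $\|X(t)\|=1$, and so
\begin{equation}
\dot X+\Lambda X=-\hat\nu X-\FF^*y+\eta .
\label{eq:motion}
\end{equation}

We first find the response kernel. Applying $\OO$ to Eq.~\eqref{eq:motion} gives $\OO X=-R_0\,\OO\FF^*y$. Let $\BB$ be the set of causal kernels with $|R|_\lambda\le\delta$ and $|R(t,s)|\le K_1$. For $R\in\BB$, Eqs.~\eqref{eq:O} and~\eqref{eq:adjoint} and Lemma~\ref{lem:gradient} give $\OO\FF^*y_R=y_R+\Sigma(R,\kappa_R)\,\OO X$. With $R'=\Phi(R,\kappa_R)\in\BB$, it follows that
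\[
\OO X+R'y=R'(1-\OO\FF^*)(y-y_R).
\]
The definitions of $r$ and $r_R$ also give
\[
r-r_R=(\OO X+Ry)-R(y-y_R).
\]
Let $\Delta(R)$ be the norm of $\OO X+Ry$ in $L^2(e^{-2\lambda t}\de t;\YY)$, and take $\delta$ small also in terms of $\|\OO\FF^*\|_\op$. The second identity bounds the norm of $r-r_R$ by $2\Delta(R)$. The first then gives $\Delta(R')\le\Delta(R)/2$.

The function $\Delta$ is convex and continuous on $\BB$, which is a closed, bounded, convex subset of a Hilbert space. So $\Delta$ attains its minimum, and by the last inequality the minimum is zero. On the closed nonempty set $\{\Delta=0\}$ we have $r_R=r$ and $\kappa_R=\kappa$. This set is thus preserved by the contraction $\Phi(\cdot,\kappa)$, and it contains a fixed point $R$. Define $\tilde\nu$ and $M_R$ by Eq.~\eqref{eq:sigma}.

Define $M_d$ and $\Mc$ by Eq.~\eqref{eq:cov}, so that $(y(t),y_0^1-u)=\Mc(t,0)$. By Eq.~\eqref{eq:adjoint} and Lemma~\ref{lem:gradient}, Eq.~\eqref{eq:motion} becomes
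\begin{equation}
\dot X+\Lambda X=-\tilde\nu X+M_RX+\beta\Mc(t,0)X(0)-\iota y+\eta .
\label{eq:linear}
\end{equation}
Set $\zeta_d=-g(\iota\av{y})$ and $\zeta_c=-g(\iota(y-\av{y}))$. These processes and $g(\eta)$ come from orthogonal subspaces. They are therefore independent and Gaussian, with covariances $M_d$, $\Mc$ and $\Gamma_C$. Also $g(m)=\beta(1-q)\zeta_d(0)=\omega$, which has variance $q$. The weight $\varrho$ has mean one when only $g(\xi^1)$ is integrated out. It thus preserves the law of the noises, and changes the conditional law of $g(X(0))$ from $\mathcal N(\omega,1-q)$ to $\mathcal P_\omega$.

Apply $g$ to Eq.~\eqref{eq:linear} and use the unweighted law. This gives Eq.~\eqref{eq:x} for $x=g(X)$, with $\overline{\av{x^2}}=\|X\|^2=1$. Apply $\FF$ instead and use the weighted law. Since $\FF\iota y=g(\iota y)+y$, this gives Eq.~\eqref{eq:r}. Finally, the conditional law of $r$ given $g|_{\XX_d}$ depends only on $\zeta_d$, so the brackets have the meaning required in Eq.~\eqref{eq:cov}.
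\end{proof}

\subsubsection{From a solution to the operator}

Given a solution, its \emph{replicas} $x^a$ and $r^a$ are copies of the effective processes that share $\zeta_d$ and are independent given $\zeta_d$.

\begin{proposition}\label{prop:converse}
For every solution of the DMFE and every $n$ there is a realisation with the following properties. The inner products of the solutions $X^a$ of Eq.~\eqref{eq:ode} are the covariances of the $x^a$. The $\FF X^a$ have the joint law of the $r^a$. Moreover $\hat\nu(t)=\nu_t(X^a)$ for almost every $t$.
\end{proposition}

\begin{proof}
Let $H$ be the Gaussian Hilbert space spanned by the variables $\zeta_d(t)$, $\zeta_c^a(t)$, $W^a(t)$, $\eta^{*a}(t)$ and $\xi^a=x^a(0)-\omega$. Take $\XX=H\oplus\ell^2$ and $m=\omega$, and let $g$ be the identity on $H$. Equation~\eqref{eq:x} is linear, so $X^a(t)=x^a(t)$ is a continuous curve in $\XX$.

As before, the weight $\varrho$ preserves the law of the noises, and makes the $g(X^a(0))$ conditionally independent with law $\mathcal P_\omega$. So the solutions of $r^a=g(X^a)-RV'(r^a)$ are the replicas of the gap. Put $y^a=V'(r^a)$. Since $u=\av{y^a(0)}$, Eq.~\eqref{eq:cov} gives
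\[
(y^a(t),y^b(s))=M_d(t,s)+\delta_{ab}\Mc(t,s),\qquad (y^a(t),u)=M_d(t,0),\qquad (u,u)=M_d(0,0).
\]
The assignment
\[
\iota y^a(t)=-\zeta_d(t)-\zeta_c^a(t),\qquad \iota u=-\zeta_d(0)
\]
therefore preserves inner products. Extend it to $\YY$ by mapping the orthogonal complement of these vectors isometrically into $\ell^2$. Then Eq.~\eqref{eq:iota} holds.

Applying $\OO$ to Eq.~\eqref{eq:x} gives $\OO X^a=-Ry^a$, that is, $\FF X^a=r^a$. Equations~\eqref{eq:adjoint} and~\eqref{eq:sigma} and Lemma~\ref{lem:gradient} give
\[
\FF^*y^a=-\zeta_d-\zeta_c^a+(\tilde\nu-\hat\nu-M_R)X^a-\beta\Mc(t,0)X^a(0).
\]
So Eq.~\eqref{eq:x} is Eq.~\eqref{eq:motion}. It\^o's formula for the scalar process $x^a$, whose second moment is constantly one, gives $0=(X^a(t),f_t(X^a))-\hat\nu(t)+T$ for almost every $t$. Thus $\hat\nu(t)=\nu_t(X^a)$, and $X^a$ solves Eq.~\eqref{eq:ode}.
\end{proof}

\subsection{Summary: the mean-field theorem}
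\label{sec:summary}

\begin{theorem}
Assume (A1)--(A3), and let $t_*<\infty$.
\begin{enumerate}
\item The overlap satisfies $q<1$ and $q/(1-q)^2=\alpha\beta^2\,\E\,u(\omega)^2$, where $\omega\sim\mathcal N(0,q)$.
\item For this $q$, the DMFE \eqref{eq:x}--\eqref{eq:norm} have exactly one solution on $[0,t_*]$.
\item Run $n$ replicas of the dynamics \eqref{eq:ito} from the Gibbs measure, with the same $F$. For any times $t_1,\dots,t_k\le t_*$ and any continuous $\psi:\RR^{nk}\to\RR$ of at most quadratic growth, in probability,
\[
\frac1N\sum_{i=1}^N\psi\big(\{x_i^a(t_l)\}\big)\to\overline{\av{\psi(\{x^a(t_l)\})}},\qquad
\frac1M\sum_{\mu=1}^M\psi\big(\{r_\mu^a(t_l)\}\big)\to\overline{\av{\psi(\{r^a(t_l)\})}} .
\]
On the right, the replicas share $\zeta_d$ and are independent given $\zeta_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Lemma~\ref{lem:q}, and a solution exists by Proposition~\ref{prop:existence}. Propositions~\ref{prop:dynamics} and~\ref{prop:converse} give item 3 for \emph{every} solution.

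Any two solutions therefore have the same finite-dimensional laws of $(r^1,r^2)$. So they have the same $M_d$, the same $\Mc$ and the same map $\Sigma(\cdot,\kappa)$. They also have the same multiplier
\[
\hat\nu=T-(X,\Lambda X)-(r,y)+(X,\eta^*),
\]
because Proposition~\ref{prop:dynamics} determines each term. Their Green functions are thus fixed points of the same map $\Phi(\cdot,\kappa)$. For large $\lambda$ both satisfy $|R|_\lambda\le\delta$, so they coincide by Lemma~\ref{lem:contraction}. Equation~\eqref{eq:sigma} then determines $\tilde\nu$ and $M_R$.
\end{proof}

This covers the six items of Sec.~III\,D of Ref.~\cite{ABUZ}: the two processes, their initial conditions, the equation for the overlap, and the kernels. By exchangeability, a single weight and a single gap converge to the effective processes in finite-dimensional law. The statement for all $n$ is the precise sense in which $\zeta_d$ carries the disorder and $\zeta$ the thermal fluctuations.

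\subsection{Equations for the correlation functions}

Let $C^{ab}(t,t')=\overline{\av{x^a(t)x^b(t')}}$, and write $C=C^{11}$ and $C_d=C^{12}$. By the theorem and bounded convergence, these are the limits of $N^{-1}\sum_i\overline{\av{x_i(t)x_i(t')}}$ and $N^{-1}\sum_i\overline{\av{x_i(t)}\av{x_i(t')}}$. In the realisation of Proposition~\ref{prop:converse}, Eq.~\eqref{eq:F} gives
\[
\iota^*X^b(t')=-(Ry^b)(t')-\beta\,[C(t',0)-C_d(t',0)]\,u .
\]
Take the inner product of Eq.~\eqref{eq:linear} for replica $a$ with $X^b(t')$. With the operator on the left acting on $t$, we obtain
\begin{align*}
(\partial_t+\Lambda+\tilde\nu-M_R)\,C^{ab}(t,t')={}&\int_0^{t'}\de s\,\big[M_d+\delta_{ab}(\Gamma_C+\Mc)\big](t,s)\,R(t',s)\\
&+\beta\Mc(t,0)\,C^{ab}(0,t')+\beta M_d(t,0)\,[C(t',0)-C_d(t',0)] .
\end{align*}
These are the two correlation equations of Ref.~\cite{ABUZ}. Their response equation says that the response $R$ of the effective weight is the Green function introduced above. We have not needed to differentiate the finite-$N$ dynamics with respect to an external field, and we make no claim about that derivative.

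\section{Conclusions}
\label{sec:conclusions}

Under (A1)--(A3), the large-$N$ perceptron obeys its original equation of motion, with the pattern matrix replaced by $\FF=g+\OO$. The effective noise, the retarded response and the memory of the initial state are the three terms of $\FF^*$ in Eq.~\eqref{eq:adjoint}. The static equation for the overlap is the condition for the isometry $\iota$ to exist. Several questions remain open.
\begin{itemize}
\item For $\beta>0$, replica symmetry is a hypothesis here, as it is in Ref.~\cite{ABUZ}. We do not determine the region where it holds. We use only the convergence of the overlap and no mixing property, so the theorem applies in a dynamically glassy phase whenever (A3) holds there. Broken replica symmetry would require a different weight $\varrho$.
\item The argument gives no rate in $N$, and says nothing about times that grow with $N$.
\item The Lipschitz bound on $V'$ excludes hard constraints and potentials that grow faster than quadratically.
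\item Isotropy is what allowed us to remove constraints only. A nonlinear force on individual weights, or non-Gaussian patterns, would need an additional argument.
\end{itemize}

\end{document}
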